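# A Short Proof of Immersion and Invariance Orbital Stabilization for a Class of Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the orbital stabilization theorem of Romero and Yi. The setting is a mechanical system with two degrees of freedom whose inertia depends only on the passive angle. The imposed constraint is nonsingular, the target inertia and potential are single-valued on the circle, and that potential has an isolated minimum. The proof rests on one inequality: the logarithm of the shifted target energy varies no faster than a multiple of the off-the-manifold error. It follows that every solution is bounded and its energy converges. The solution approaches a single non-trivial periodic orbit whenever the limit is not a critical value of the potential. A separate short argument shows that this is the case for almost every initial condition.

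**Index Terms:** immersion and invariance, orbital stabilization, underactuated mechanical systems.

## I. Introduction

Walking, swinging and many other tasks ask a machine to repeat a motion without prescribing its timing. For systems with one passive joint, a natural strategy is to enforce a relation between the coordinates and let the remaining degree of freedom oscillate. This strategy has been developed along two lines.

The first is that of virtual holonomic constraints (VHCs) [4]–[7]. There the motion on the constraint manifold is well understood: when it is Lagrangian, almost all of its orbits are closed [5], [6]. Stabilizing a prescribed one among them takes an additional feedback [4], [7]. The second line is immersion and invariance (I&I) [2], [3], which embeds a target oscillator in the state space and makes its image attractive. The target is typically undamped, so one has to show that the transient cannot feed it an unlimited amount of energy.

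Romero and Yi [1, Proposition 1] did so for models that lose their Euler–Lagrange (EL) structure under collocated pre-feedback. Their proof has three parts.

1) Periodic solutions come from an auxiliary dissipative system and Wilson's theorem on level sets of Lyapunov functions [9].
2) The Francis–Byrnes–Isidori (FBI) equations and the other I&I conditions are checked, so that the general theorem of [2] applies.
3) The energy is bounded through the comparison lemma and the explicit solution of a nonlinear scalar differential equation.

We show that all three can be dispensed with. Our contributions are the following.

- **C1.** We prove the theorem of [1] directly, for the same controller, under Assumptions B1 and B2 below, which are contained in those of [1]. A single estimate gives boundedness, convergence of the energy, and stability and attractivity of the family of regular orbits.
- **C2.** Under the same assumptions, we show that the initial conditions which do not lead to a non-trivial periodic orbit form a null set. This goes beyond [1] and is not used in C1.

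The individual ingredients are classical. The controller, the coordinates and the energy are those of [1], and have counterparts in the VHC literature [4], [5]. The description of the level curves follows [5]–[7]. Bounding the relative growth of a storage function by an integrable signal is a standard device for cascades [10], [11]. The simplification comes from applying this device to the shifted energy, and in both directions at once.

Section II fixes the model and the problem, and Section III contains the theorem and its proof. Section IV compares the argument with earlier work, Section V treats two benchmarks, and Section VI concludes. The proof of C2 is in the Appendix.

**Notation.** $\mathbb S=\mathbb R/2\pi\mathbb Z$ is the circle and $|\cdot|$ is the Euclidean norm. A prime denotes the derivative of a function of the angle, whose argument is often omitted. The model data are $C^2$. References to numbered items of [1] and [2] are to their arXiv versions.

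## II. Mechanical systems and problem formulation

Consider
$$
M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)=\begin{bmatrix}0&1\end{bmatrix}^{\top}\tau, \tag{1}
$$
where $q=(q_u,q_a)\in\mathbb S\times\mathbb R$ consists of a passive angle and an actuated coordinate.

**B1.** The matrix $M$ is positive definite, and its entries $m_{uu},m_{au},m_{aa}$ depend on $q_u$ alone.

The collocated pre-feedback [8] makes $u=\ddot q_a$ the new input. With $x=(q_u,q_a,\dot q_u,\dot q_a)$, the model studied in [1] is
$$
\dot x_1=x_3,\qquad \dot x_2=x_4,\qquad m_{uu}\dot x_3=-m_{au}u-F(x),\qquad \dot x_4=u, \tag{2}
$$
where
$$
F(x):=\bar c_u(x_1)x_4^2+c_a(x_1)x_3^2+\nabla_uV(x_1,x_2),\qquad \nabla_uV:=\partial V/\partial q_u .
$$
The Coriolis coefficients $\bar c_u$ and $c_a$ may be arbitrary $C^1$ functions on $\mathbb S$ in what follows.

**Problem Formulation.** Find a feedback $u(x)$ under which all solutions of (2) are bounded and the closed loop has an attractive family of non-trivial periodic orbits.

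As in [1, Remark 3], attractivity refers to the family: the orbit that is reached depends on the initial condition.

## III. Main result

The design is specified by one function $\mathcal K$.

**B2.** There is a smooth $\mathcal K:\mathbb S\to\mathbb R$ with the following properties.

**(a)** The function $\mathfrak s:=m_{uu}+m_{au}\mathcal K'$ has no zeros. We then set
$$
\beta:=-\frac{\bar c_u\mathcal K'^2+c_a+m_{au}\mathcal K''}{\mathfrak s},\qquad
\rho(\theta):=-\frac{\nabla_uV(\theta,\mathcal K(\theta))}{\mathfrak s(\theta)}. \tag{3}
$$

**(b)** The target inertia and potential
$$
m(\theta):=\exp\Big(-2\int_0^\theta\beta\Big),\qquad U(\theta):=-\int_0^\theta\rho\, m \tag{4}
$$
are functions on $\mathbb S$, that is, they are $2\pi$-periodic.

**(c)** $U$ has a strict local minimum at some $\theta^*$.

This is Assumption A3 of [1]; see Remark 1. Define
$$
\xi:=(x_1,x_3),\qquad z:=\big(x_2-\mathcal K(x_1),\;x_4-\mathcal K'(x_1)x_3\big). \tag{5}
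$$
The map $x\mapsto(\xi,z)$ is a diffeomorphism onto $(\mathbb S\times\mathbb R)\times\mathbb R^2$, so we may work in these coordinates. The controller of [1, Eq. (12)] is
$$
u=\frac{m_{uu}(\mathcal K''x_3^2+w)-\mathcal K'F(x)}{\mathfrak s},\qquad w:=-\gamma_1z_1-\gamma_2z_2 . \tag{6}
$$
The target energy, its level sets on the manifold $z=0$, and the critical values of $U$ are denoted by
$$
\mathcal H(\xi):=\tfrac12m(\xi_1)\xi_2^2+U(\xi_1),\qquad
\mathcal M_h:=\{z=0,\ \mathcal H=h\},\qquad
\Sigma:=\{U(\theta):U'(\theta)=0\}.
$$

**Proposition 1.** *Under B1 and B2, and for any $\gamma_1,\gamma_2>0$, the closed loop (2), (6) has the following properties.*

1. *Every solution exists for all $t\ge0$ and is bounded. Moreover, $z(t)\to0$ exponentially, and $\mathcal H(\xi(t))$ has a limit $h_\infty$.*
2. *$\Sigma$ is a compact null set. For $h>\min U$ with $h\notin\Sigma$, the set $\mathcal M_h$ consists of finitely many non-trivial periodic orbits, which we call regular. Every neighbourhood of the equilibrium $\xi=(\theta^*,0)$, $z=0$ contains a continuum of regular orbits.*
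3. *Every solution converges to $\mathcal M_{h_\infty}$. If $h_\infty\notin\Sigma$, it converges to a single regular orbit.*
4. *Every regular orbit is stable, and every solution starting close enough to it converges to a regular orbit.*

*Proof.* **Step 1: the closed loop.** We have $\dot z_1=z_2$ and $\dot z_2=u-\mathcal K'\dot x_3-\mathcal K''x_3^2$. By (2) and (6),
$$
m_{uu}\dot z_2=\mathfrak s u+\mathcal K'F-m_{uu}\mathcal K''x_3^2=m_{uu}w .
$$
Hence $\dot z_2=w$, that is, $u=\mathcal K'\dot\xi_2+\mathcal K''\xi_2^2+w$. Substituting this, $x_2=\mathcal K+z_1$ and $x_4=\mathcal K'\xi_2+z_2$ in the third equation of (2) gives
$$
\begin{aligned}
\dot\xi_1&=\xi_2,&\qquad \dot\xi_2&=\rho(\xi_1)+\beta(\xi_1)\xi_2^2+\Delta(\xi,z),\\
\dot z_1&=z_2,&\qquad \dot z_2&=-\gamma_1z_1-\gamma_2z_2,
\end{aligned} \tag{7}
$$
where
$$
-\mathfrak s\,\Delta=\bar c_u(2\mathcal K'\xi_2+z_2)z_2+m_{au}w+\nabla_uV(\xi_1,\mathcal K+z_1)-\nabla_uV(\xi_1,\mathcal K). \tag{8}
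$$
The $z$-equation is linear and Hurwitz. Thus $|z(t)|\le k|z(0)|e^{-\lambda t}$ as long as the solution exists, with fixed $k,\lambda>0$.

**Step 2: the energy.** Put
$$
E:=1+\mathcal H-\min U\ \ge\ 1+\tfrac12m\xi_2^2 .
$$
Since $m'=-2\beta m$ and $U'=-\rho m$,
$$
\dot E=m\xi_2\big(\dot\xi_2-\beta\xi_2^2-\rho\big)=m\xi_2\Delta .
$$
Fix $R\ge k|z(0)|$. The function $\Delta$ is affine in $\xi_2$, with $C^1$ coefficients that vanish at $z=0$. As $\mathbb S$ is compact, $|\Delta|\le C_0|z|(1+|\xi_2|)$ for $|z|\le R$. Also $m|\xi_2|(1+|\xi_2|)\le(3+\max m)E$. Therefore
$$
\boxed{\ \Big|\frac{d}{dt}\ln E\Big|\le C_1|z|\ } \tag{9}
$$
with $C_1$ depending only on $R$. Integrating, we get
$$
|\ln E(t_2)-\ln E(t_1)|\le \frac{C_1k}{\lambda}\,|z(0)|\,e^{-\lambda t_1},\qquad 0\le t_1\le t_2. \tag{10}
$$
With $t_1=0$, this bounds $E$ and hence $\xi_2$. The solution thus stays in a compact set and exists for all $t\geq 0$. By (10) and Cauchy's criterion, $\ln E$ converges. This proves item 1.

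**Step 3: the orbits.** The set $\Sigma$ is compact by continuity. Cut $\mathbb S$ into $n$ equal arcs. If an arc contains a zero of $U'$, its image under $U$ has length at most $(2\pi/n)^2\max|U''|$. So $\Sigma$ has measure $O(1/n)$ for every $n$, and is null.

On the invariant manifold $z=0$ we have $\Delta=0$, so $\mathcal H$ is conserved. The equilibria there, and likewise the zeros of $\nabla\mathcal H$, are the points $(\theta,0)$ with $U'(\theta)=0$. Let $h>\min U$ with $h\notin\Sigma$. Then $\mathcal M_h$ contains no such point, and it is the union of the two graphs
$$
\xi_2=\pm\sqrt{2\big(h-U(\xi_1)\big)/m(\xi_1)}\qquad\text{over }\{U\le h\}. \tag{11}
$$
If $h>\max U$, each graph is a closed curve. Otherwise, since $U'\neq0$ wherever $U=h$, the set $\{U\le h\}$ is a finite union of disjoint arcs, and over each arc the two graphs join into one closed curve. These curves are invariant, they are $C^1$ because $\nabla\mathcal H\ne0$, and the speed on them is bounded away from zero. Each is therefore traversed in finite time and is a non-trivial periodic orbit.

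For small $\delta>0$, take $h\notin\Sigma$ with $U(\theta^*)<h<\min U(\theta^*\pm\delta)$. There is a continuum of such $h$. The arc through $\theta^*$ lies in $(\theta^*-\delta,\theta^*+\delta)$, so by (11) the orbit over it shrinks to $(\theta^*,0)$ as $\delta\to0$. This proves item 2.

**Step 4: attractivity.** By item 1, a solution is bounded and all its limit points lie in $\mathcal M_{h_\infty}$, so it converges to that set. If $h_\infty\notin\Sigma$, the set consists of finitely many orbits at positive distance from one another. Being continuous, the solution converges to just one of them. This proves item 3.

Finally, let $\Gamma\subset\mathcal M_h$ be a regular orbit, and use (10) with $R=k$ and $t_1=0$. As $x(0)$ approaches $\Gamma$, both $z(t)$ and $\mathcal H(\xi(t))-h$ tend to zero uniformly in $t\ge0$. The sets $\{|z|+|\mathcal H-h|\le\varepsilon\}$ are compact and shrink to $\mathcal M_h$. So the solution stays uniformly close to $\mathcal M_h$ and, by continuity, to its component $\Gamma$. Also $h_\infty$ is close to $h$, hence outside the closed set $\Sigma$, and item 3 applies. This proves item 4. ∎

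**Remark 1.** Condition B2(b) spells out what is assumed in [1], where $m$ and $U$ are defined on $\mathbb S$. The proof there uses $0<m_{\min}\le m\le m_{\max}$ and a lower bound on $U$, and these bounds force periodicity even if (4) is read on $\mathbb R$. Indeed, $m(\theta+2\pi)=m(2\pi)m(\theta)$, so the bounds on $m$ give $m(2\pi)=1$. Then $U(\theta+2\pi)-U(\theta)$ is a constant, which must vanish if $U$ is bounded below. Example 1 shows that B2(b) cannot be omitted.

**Remark 2.** The minimum in B2(c) need not be unique or nondegenerate, so the extension mentioned in [1, Remark 2] is included.

Some initial conditions must be excluded from convergence to a non-trivial orbit, because the closed loop has equilibria at the minima and maxima of $U$. The next statement, proved in the Appendix, shows that they are rare.

**Proposition 2.** *Under the assumptions of Proposition 1, the initial conditions with $h_\infty\in\Sigma$ have Lebesgue measure zero. Hence almost every solution converges to a non-trivial periodic orbit.*

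## IV. Discussions

**D1) What has been removed.** The graphs (11) replace the auxiliary system and Wilson's theorem, and the substitution in Step 1 replaces the FBI equations. The shift by one in $E$ absorbs the terms linear in $\xi_2$. These are the terms that produce a square root of the energy in [1] and [2, Sec. 3.3.2], and lead there to a nonlinear comparison equation.

**D2) The I&I conditions.** We have not used the general theorem of [2], but its conditions Y1–Y4, as listed in [1], can be read off. Take (7) with $z=0$ as the target, and $\xi\mapsto(\xi_1,\mathcal K,\xi_2,\mathcal K'\xi_2)$ as the immersion. Then Y1 is Step 3, Y2 is the invariance of $z=0$, Y3 follows from (5), and Y4 is Step 2.

**D3) Convergence to one orbit.** Boundedness and $z\to0$ only place the limit set in the manifold $z=0$. To single out an orbit, the energy has to converge. An upper bound on its derivative does not by itself identify the limit or keep it near the initial energy. The two-sided estimate (9) does both.

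**D4) Hypotheses.** Assumption A2 of [1] asks that $m_{au}$ and $\bar c_u$ have no zeros, and we do not need it. This matters because, for a model derived from (1), $\bar c_u=-\frac12m_{aa}'$ vanishes somewhere on $\mathbb S$. On the other hand, B2(b) is exactly the condition for the target dynamics to be Lagrangian on the cylinder [6, Theorem 3.5], and boundedness can fail without it.

**Example 1.** Let $m_{uu}=m_{au}=1$, $m_{aa}=2$, $V=-q_a\cos q_u$ and $\mathcal K=1+\frac12\sin\theta$. Then
$$
\mathfrak s=1+\tfrac12\cos\theta,\qquad m=\tfrac49\mathfrak s^2,\qquad U'=\tfrac49\,\mathfrak s\,\mathcal K\sin\theta .
$$
So B2(a) and B2(c) hold, with $\theta^*=0$. However, $U(\theta+2\pi)=U(\theta)+2\pi/9$. Start on $z=0$ with $\xi_1=0$, $\xi_2<0$ and energy above $\sup_{\theta\le0}U$. The unwrapped angle tends to $-\infty$, hence so does $U$, and conservation of energy gives $|\xi_2|\to\infty$.

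## V. Illustrative examples

The two designs proposed in [1] do not literally satisfy B2, since in neither case is $\mathcal K$ a real function on the whole circle. The argument above nevertheless covers both. The functions below are computed from (3) and (4).

### A. Furuta pendulum

Here $m_{uu}=\mathcal J$, $m_{au}=\mathcal Ja_1\cos\theta$, $c_a=0$, $\bar c_u=-\mathcal J\sin\theta\cos\theta$ and $V=a_3\cos q_u$, with positive constants. On $I=(-\frac\pi2,\frac\pi2)$, take
$$
\mathcal K=-\frac{1+k_1}{a_1}\ln(\sec\theta+\tan\theta),\qquad k_1>0 .
$$
Then $\mathfrak s=-\mathcal Jk_1$, $\beta=-\kappa\tan\theta$, and
$$
m=(\cos\theta)^{-2\kappa},\qquad U=b\big[(\cos\theta)^{1-2\kappa}-1\big],
$$
where
$$
\kappa=\frac{(1+k_1)(1+k_1+a_1^2)}{k_1a_1^2}>1,\qquad b=\frac{a_3}{\mathcal Jk_1(2\kappa-1)}>0 .
$$
Although $m$ is unbounded, (9) still holds. The product $\bar c_u\mathcal K'$ is bounded, $\bar c_u$ and $m_{au}$ are $O(\cos\theta)$, and $V$ does not depend on $q_a$. So (8) gives $|\Delta|\le C_0|z|(|\xi_2|+\cos\xi_1)$ for $|z|\le R$. Since $m\cos^2\xi_1\le1+U/b$,
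$$
m|\xi_2|(|\xi_2|+\cos\xi_1)\le\tfrac32m\xi_2^2+\tfrac12(1+U/b)\le \mathrm{const}\cdot E .
$$
The sublevel sets of $E$ are compact in $I\times\mathbb R$, and $\Sigma=\{0\}$, so the rest of the proof applies. For all positive gains, a solution starting with $q_u\in I$ keeps $q_u$ in a compact part of $I$ and is bounded. It converges either to the upright equilibrium or to one oscillation about it. Since $\bar c_u\mathcal K'/\mathfrak s$ is bounded, the Appendix also applies, and the second case occurs for almost every such initial condition.

### B. Pendubot system

Here $m_{uu}=c_2$, $m_{au}=c_2+c_3\cos\theta$, $c_a=0$, $\bar c_u=c_3\sin\theta$ and $\nabla_uV=c_5g\sin(q_u+q_a)$, with positive constants. Assume $2c_2>c_3$, as is true for the parameters in [1]. Regard both angles as real and take $\mathcal K(\theta)=\theta$. Then
$$
\mathfrak s=2c_2+c_3\cos\theta,\qquad m=\frac{\mathfrak s(0)^2}{\mathfrak s^2},\qquad U'=c_5g\,\mathfrak s(0)^2\,\frac{\sin2\theta}{\mathfrak s^3}.
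$$
As $U'$ is odd and periodic, $U$ is even and periodic, with strict minima at $0$ and $\pi$. The right-hand side of (7) is $2\pi$-periodic in $\xi_1$. Propositions 1 and 2 therefore hold for the state taken modulo a simultaneous shift of both angles by $2\pi$, with $\Sigma=\{U(0),U(\frac\pi2),U(\pi)\}$.

## VI. Conclusions and future work

Under B1 and B2, the theorem of Romero and Yi follows from the cascade (7), the inequality (9) and the explicit level curves (11). Almost every solution settles on a non-trivial periodic orbit. Two questions are left open: the finer behaviour of solutions whose limiting energy is critical, and the effect of errors in the pre-feedback, under which the perturbation of the target dynamics need not be integrable.

## Appendix: Proof of Proposition 2

Fix $z(0)$, and hence the signal $z(t)$. Let $\Phi_t:\xi(0)\mapsto\xi(t)$ be the flow of the resulting time-varying system on $\mathbb S\times\mathbb R$. Let $B$ be the set of $\xi(0)$ for which $h_\infty\in\Sigma$. It is a Borel set, because $h_\infty$ is a pointwise limit of continuous functions.

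With respect to the area $d\mu=m(\xi_1)\,d\xi_1d\xi_2$, the vector field has divergence
$$
\frac1m\Big[\partial_{\xi_1}(m\xi_2)+\partial_{\xi_2}\big(m(\rho+\beta\xi_2^2+\Delta)\big)\Big]=\partial_{\xi_2}\Delta=-\frac{2\bar c_u\mathcal K'}{\mathfrak s}\,z_2(t).
$$
This is bounded, uniformly in $\xi$, by an integrable function of time. By Liouville's formula, there is a constant $C_2$ such that
$$
\mu(B)\le C_2\,\mu(\Phi_t(B))\qquad\text{for all }t\ge0 .
$$

Now let $t_2\to\infty$ in (10). As $\Sigma$ is bounded, we obtain $|\mathcal H(\xi(t))-h_\infty|\le\varepsilon(t)$ uniformly over $\xi(0)\in B$, with $\varepsilon(t)\downarrow0$. Hence
$$
\Phi_t(B)\subset\{\xi:\operatorname{dist}(\mathcal H(\xi),\Sigma)\le\varepsilon(t)\}.
$$
These compact sets decrease to $\mathcal H^{-1}(\Sigma)$. That set has zero area: $\Sigma$ is null, so by (11) it meets each line $\xi_1=\mathrm{const}$ in a null set. Thus $\mu(\Phi_t(B))\to0$, and $\mu(B)=0$. Fubini's theorem in $z(0)$ and the change of coordinates (5) complete the proof. ∎
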